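# SB-EF: Step-Back Error Feedback for Unconditionally Stable Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Error feedback (EF) makes biased compression usable in federated learning (FL), but its guarantees require a stepsize that shrinks with the compression ratio. Step-ahead methods try to weaken this coupling by evaluating gradients where the pending residual will move the model. We show that the coupling can be removed entirely by shifting in the opposite direction. Step-back error feedback (SB-EF) uses the stepsize $1/(9L)$ for all contractive compressors, all participation probabilities and any number of local steps. With exact gradients and arbitrarily heterogeneous nonconvex losses, it converges at the rate $O(\Lambda/R)$ with no error floor. Here $\Lambda$ is the downlink compression factor plus the client average of uplink compression divided by participation, and the method knows none of these. With stochastic gradients it has linear speedup. We also prove a converse. Every fixed-coefficient linear scheme that converges under all contractive compressors has the low-frequency response of SB-EF, up to two constants. Such a scheme must feed private state back into its gradient queries, must step back unless it relies on strong convexity, and cannot be accelerated.

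## 1 Introduction

In FL, $K$ clients and a server solve

$$\min_{w\in\mathbb R^d} f(w):=\frac1K\sum_{k=1}^K f_k(w),\tag{1}$$

where only client $k$ can query $f_k$. The losses may differ greatly, clients are available intermittently, and messages must be compressed. Common compressors such as Top-$k$ are biased. They only promise to remove a fraction $1/\delta$ of the squared error.

EF (Seide et al., 2014) and EF21 (Richtárik et al., 2021) handle the bias by sending the lost information later. This delay destabilizes the iteration, so their analyses use stepsizes of order $1/(\delta L)$. With participation probability $p$ and downlink compression $\delta_0$, the analyses of EF21 lose further factors $1/p$ and $\delta_0$ (Fatkhullin et al., 2025). A prescribed stepsize must therefore anticipate the worst link and the least compressible vector. It gains nothing when the actual vectors compress well.

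Step-ahead EF (SAEF; Xu et al., 2021) attacks the delay by evaluating gradients at $w-e$, where $e$ is the client's residual. Redie, Arablouei and Werner (2026) interpolate between EF and SAEF by starting local training at $w-\alpha e$ and retaining only part of the residual. Their method, SA-PEF, performs well empirically. Its guarantee has an error floor and a smallness condition involving $\delta$. They ask whether residual previews can combine fast progress with long-term stability, and whether the exactness of EF21 can be brought to a previewing method with local steps and partial participation.

We study a strong form of these questions. *Can a residual preview make one fixed algorithm converge exactly, at the rate of tuned methods, under every contractive compressor? If so, which preview is required?*

**Our approach: SB-EF.** Each client keeps a residual $e$ and an anchor $z$, which is the local model implied by its past messages. It evaluates gradients at $z+e$, the mirror image of the step-ahead point $z-e$. With this choice, one energy function has three properties:

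- *Exactness.* It upper-bounds $f(w)$, and it stops decreasing only near stationary points of $f$ or when communication fails.
- *Safe communication.* No message increases it, provided the compression error is no larger than the input.
- *Safe local work.* No exact local step increases it, however long the client has been silent.

**Contributions.**

- *Algorithm.* To our knowledge, SB-EF is the first fixed-coefficient method that solves heterogeneous problems exactly under every contractive compressor without being tuned to it.
- *Convergence.* We prove $O(\Lambda/R)$ and linear rates with exact gradients (Theorem 1), and linear speedup with noisy gradients (Theorem 2). The bounds follow the contraction actually achieved. Uplink and downlink factors add, and unequal links enter the $O(\Lambda/R)$ rate through their mean.
- *Converse.* We determine the low-frequency response of every linear scheme with this stability property (Theorem 3). Under heavy compression, the linear rate of SB-EF is optimal among such schemes up to a constant (Corollary 4).

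## 2 Related work

**Error feedback and compressed optimization.** EF was analyzed by Stich et al. (2018) and Karimireddy et al. (2019), whose virtual-iterate technique we use in Theorem 2. EF21 removed heterogeneity assumptions. EF21-SGDM (Fatkhullin et al., 2023) and EControl (Gao et al., 2024) added linear speedup. Their parameters depend on $\delta$, and Berg Thomsen et al. (2026) prove that the worst-case optimal stepsize of EF21 is of order $1/(\delta L)$. Normalized EF21 (Sadiev et al., 2025) needs neither $L$ nor $\delta$, but it uses vanishing steps and its gradient-norm bound contains $\delta^2$.

Huang et al. (2022) prove a lower bound of order $\delta L(f(w_0)-f^\star)/R$ for zero-respecting methods that know $\delta$. They nearly attain it by repeated compression, which also permits acceleration (He et al., 2023).

**Compression with local updates.** Fed-EF (Li and Li, 2023) and SCAFCOM (Huang et al., 2024) cover local steps and client sampling, with parameters tuned to the compressor. LoCoDL (Condat et al., 2025) requires unbiased compression.

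**Penalties and envelopes.** Quadratic coupling of local and global models appears in elastic averaging (Zhang et al., 2015), where it changes the minimizer. Our energy avoids this by first replacing each loss with its sup-convolution, a classical operation (Lasry and Lions, 1986). It is related to the surrogate of MISO (Mairal, 2015) and its envelope analysis by Latafat et al. (2022). Averaging local models also gives delay-independent stepsizes for convex problems (Mishchenko et al., 2018). These works do not treat biased compression.

**Shifted gradient evaluation.** SAEF and SA-PEF shift forward, and we take the combination of a preview with a leaky residual from SA-PEF. A backward shift of the local starting point appears in the uncompressed method FedInit (Sun et al., 2023). Our converse uses the positive-real test of classical absolute stability theory. See Lessard et al. (2016) for the feedback view of optimization algorithms.

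## 3 Proposed algorithm

> **Algorithm 1: Step-Back Error Feedback (SB-EF)**
>
> **Input:** model $w_0$, smoothness bound $L$, stepsize $\eta$, number of local steps $T$.
>
> Set $w=\bar z=w_0$. For every client set $z^{(k)}=w_0$ and $e^{(k)}=0$.
>
> For $r=0,1,2,\dots$:
>
> 1. *Broadcast.* The server sends $\mathcal C_0(w-\bar z)$, and everyone subtracts it from $w$. Call the result $w_r$.
> 2. *Step-back local SGD.* Each active client $k\in\mathcal M_r$ repeats $T$ times, with fresh samples $\zeta$:
> $$e^{(k)}\leftarrow(1-4\eta L)\,e^{(k)}+\eta\,\nabla f_k\big(z^{(k)}+e^{(k)};\zeta\big).$$
> 3. *Compression.* Each active client forms $u^{(k)}=\tfrac12\big(z^{(k)}+e^{(k)}-w_r\big)$, sends $c^{(k)}=\mathcal C_{k,r}(u^{(k)})$, and subtracts $c^{(k)}$ from both $z^{(k)}$ and $e^{(k)}$.
> 4. *Aggregation.* The server sets $\bar z\leftarrow\bar z-\frac1K\sum_{k\in\mathcal M_r}c^{(k)}$.

**Algorithm overview.** Each party stores two vectors, and $\bar z$ is always the mean of the anchors. Messages are never reweighted by participation probabilities. If the downlink is exact, then $w_r=\bar z$ and inactive clients do nothing. Otherwise clients also keep a copy of $w$ and follow the broadcasts.

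**Relation to EF and SA-PEF.** If client $k$ could send its whole residual, its anchor would move to $x^{(k)}=z^{(k)}-e^{(k)}$. A step-ahead method would query there. SB-EF queries at $y^{(k)}=z^{(k)}+e^{(k)}$. As in SA-PEF, the residual leaks, but the term $z^{(k)}-w$ in the message cancels the resulting bias. Indeed, at a fixed point $y^{(k)}=w=\bar z$ and $4Le^{(k)}=\nabla f_k(w)$. The residuals then average to zero, so $\nabla f(w)=0$.

**Energy dissipation.** Define

$$F_k(x):=\max_{y}\big\{f_k(y)-L\|y-x\|^2\big\},$$

$$V:=\frac1K\sum_{k}\Big[F_k(x^{(k)})+2L\|z^{(k)}-x^{(k)}\|^2+2L\|z^{(k)}-w\|^2\Big].\tag{2}$$

Communication leaves $x^{(k)}$ unchanged, so it acts only on the two quadratic terms. Sending $c$ in place of $u$ lowers $V$ by exactly $\frac{4L}{K}(\|u\|^2-\|u-c\|^2)$. No loss function appears in this identity. This is why the stepsize need not depend on the compressor.

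## 4 Convergence Analysis

**Definition 1 (Compression operator).** A possibly random map $\mathcal C$ is $\delta$-contractive if $\mathbb E\|u-\mathcal C(u)\|^2\le(1-1/\delta)\|u\|^2$ for all $u$.

Let $\mathbb E_r$ denote expectation given the history up to and including the broadcast of round $r$. For the analysis, we define the local steps and the message of round $r$ for every client. Only active clients carry them out.

**Assumption 1 (Smoothness).** Each $\nabla f_k$ is $L$-Lipschitz, and $f^\star:=\inf f>-\infty$.

**Assumption 2 (Stochastic gradients).** Given the past, each stochastic gradient is unbiased with variance at most $\sigma^2$. Under $\mathbb E_r$, different clients' noise sequences in round $r$ are independent.

**Assumption 3 (Links).** The downlink compressor is $\delta_0$-contractive. Under $\mathbb E_r$, the set $\mathcal M_r$ is independent of that round's gradient and compression randomness, and it contains $k$ with probability $p_{k,r}$. Client $k$'s vectors in step 3 satisfy

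$$\mathbb E_r\|u^{(k)}-c^{(k)}\|^2\le(1-1/\delta_{k,r})\,\mathbb E_r\|u^{(k)}\|^2 .$$

Both $p_{k,r}\in[0,1]$ and $\delta_{k,r}\in[1,\infty]$ may depend on the history.

We make no assumption on gradient dissimilarity. With the conventions $1/0=\infty$ and $1/\infty=0$, put

$$\Lambda_r:=\delta_0+\frac1K\sum_k\frac{\delta_{k,r}}{p_{k,r}},\qquad 
\Delta:=f(w_0)-f^\star+\frac1{2LK}\sum_k\|\nabla f_k(w_0)\|^2 .$$

The last term of $\Delta$ is the usual price of starting with empty memories. The next two theorems are proved in Appendix A.

**Theorem 1 (One stepsize for all links).** *Under Assumptions 1–3 with $\sigma=0$, run SB-EF with $\eta=1/(9L)$ and any $T\ge1$. Then $\mathbb Ef(w_r)\le f^\star+\Delta$ for all $r$, and*

$$\sum_{r=0}^\infty\mathbb E\,\frac{\|\nabla f(w_r)\|^2}{\Lambda_r}\le1024\,L\Delta .\tag{3}$$

*In particular, if $\Lambda_r\le\Lambda$ for all $r$, then $\frac1R\sum_{r<R}\mathbb E\|\nabla f(w_r)\|^2\le1024\,\Lambda L\Delta/R$.*

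*Suppose in addition that $\delta_{k,r}/p_{k,r}\le\Lambda_{\max}$ and $\|\nabla f\|^2\ge2\mu(f-f^\star)$. Then*

$$\mathbb Ef(w_r)-f^\star\le\Big(1-\frac1{\tau+1}\Big)^r\Delta,\qquad\tau:=512\Big(\frac{\Lambda L}{\mu}+\Lambda_{\max}\Big).$$

**Discussion.** With full participation and an exact downlink, the rate has the same order in $\delta$ and $R$ as the lower bound of Huang et al. (2022), although SB-EF does not know $\delta$. It improves on the tuned EF21 bounds of Fatkhullin et al. (2025) in three ways.

- For a deterministic compressor, $\delta_{k,r}$ may be the value realized on the actual vector. For Top-$k$ this is $\|u\|^2/\|\mathrm{Top}_k(u)\|^2$, which can be of order one while the worst-case value $d/k$ is large. Rounds with $\Lambda_r=\infty$ simply drop out of (3).
- Bidirectional compression costs $\delta+\delta_0$, compared with $\delta\delta_0$ for EF21-BC.
- Unequal links enter (3) through their mean. One client with $\delta_{k,r}/p_{k,r}=K$ contributes only $1$ to $\Lambda_r$.

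**Theorem 2 (Stochastic gradients).** *Under Assumptions 1–3, let $\mathcal M_r$ be a uniformly random set of $m$ clients under $\mathbb E_r$. Put $p=m/K$ and suppose $\Lambda_r\le\Lambda$. For every $0<\eta\le1/(9L)$ and every $T,R\ge1$,*

$$\frac1R\sum_{r<R}\mathbb E\|\nabla f(w_r)\|^2\le\frac{4\Delta}{\eta pTR}+\frac{4\eta L\sigma^2}{K}+4500\,\Lambda L\Big(\frac{\Delta}{R}+3p\eta^2LT\sigma^2\Big).$$

**Comparison with tuned methods.** No condition couples $\eta$ to $\delta$, $p$ or $T$. The choice $\eta=\min\{1/(9L),\sqrt{K\Delta/(L\sigma^2pTR)}\}$ ignores the compressors and gives

$$O\Big(\sqrt{\frac{L\Delta\sigma^2}{mTR}}+\frac{K\Lambda L\Delta}{R}\Big).$$

If $\Lambda$ is known, also capping $\eta^3$ at $\Delta/(p^2T^2R\Lambda L^2\sigma^2)$ gives

$$O\Big(\sqrt{\frac{L\Delta\sigma^2}{mTR}}+\Big(\frac{\Lambda L^2\Delta^2\sigma^2}{pTR^2}\Big)^{1/3}+\frac{\Lambda L\Delta}{R}\Big).$$

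With an exact downlink, the first and last terms match those of tuned SCAFCOM. We do not claim that the middle term is optimal. Under full participation, repeated compression avoids it at a logarithmic cost (Huang et al., 2022).

**Why step back (and why there is little choice).** We now ask which other methods have this stability. It suffices to consider full participation, exact gradients and an exact downlink.

**Definition 2 (Linear scheme).** Each client stores finitely many vectors, initially zero. In each round it executes a finite list of instructions, the same for all clients and rounds. An instruction overwrites a vector with a fixed real linear combination of stored vectors, or with $\nabla f_k$ at a stored vector. One vector $u_r^{(k)}$ is then compressed to $c_r^{(k)}$. The client stores $c_r^{(k)}$ and the mean message $\bar c_r$. The server runs such a program, without gradients, on the inputs $\bar c_r$ and outputs $w_r$.

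The scheme is *unconditionally convergent on* $[\mu,L]$ if $w_r$ converges to the minimizer $w^\star$ whenever

- $d\le4$ and $f_k(w)=\sum_j(\frac12h_{kj}w_j^2+\ell_{kj}w_j)$ with all $h_{kj}\in[\mu,L]$, and
- each compressor is a fixed linear map with $\|I-\mathcal C_k\|<1$.

Clients can simulate the server, so its broadcasts are included. With constant parameters and zero initialization, Fed-EF, EF21, EF21-SGDM, EControl, SCAFCOM, SA-PEF and SB-EF are linear schemes. By Theorem 1, SB-EF is unconditionally convergent on $[\mu,L]$ for every $\mu>0$.

Write $\hat u(s)=\sum_ru_rs^r$. On a coordinate with curvature $h$ and linear coefficient $\ell$, any linear scheme satisfies

$$\hat u^{(k)}=N_h\,\ell-A_h\,(\hat c^{(k)}-\hat{\bar c})-B_h\,\hat{\bar c},\qquad\hat w=W\hat{\bar c}.\tag{4}$$

Here $N_h,A_h,B_h,W$ are real rational functions of $s$. Since $u_r^{(k)}$ depends only on earlier messages, $A_h(0)=B_h(0)=0$.

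**Theorem 3 (Rigidity).** *Let $K\ge2$ and $0<\mu<L$. If a linear scheme is unconditionally convergent on $[\mu,L]$, then there are constants $\theta\ne0$ and $\lambda\in(0,\mu)\cup(L,\infty)$ such that, for all $h\in[\mu,L]$,*

$$a_h:=\lim_{s\to1}(1-s)A_h=\frac{\theta\lambda}{\lambda-h},\qquad b_h:=\lim_{s\to1}(1-s)B_h=\frac{\theta h}{\lambda-h}.$$

*Both limits lie in $(0,1]$. If the server update is $w_{r+1}=w_r-\bar c_r$, then also $(1-s)N_h\to\theta/(\lambda-h)$.*

To interpret this, take that server update and let $z^{(k)}$ be minus the sum of client $k$'s messages. The leading part of (4) at $s=1$ then reads

$$u^{(k)}=\theta\,(y^{(k)}-w),\qquad y^{(k)}=z^{(k)}+\tfrac1\lambda\nabla f_k(y^{(k)}).$$

SB-EF is the case $\theta=\frac12$, $\lambda=4L$. The server moves along $-u^{(k)}$, while the gradient that determines the message is taken at $w+u^{(k)}/\theta$. Thus $\theta>0$ is a step back and $\theta<0$ is a step ahead.

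**Corollary 4.** *Let $K\ge2$ and $0<\mu<L$.*

1. *(A preview is necessary.) Suppose that each query point of a linear scheme combines only gradients from the current round and vectors computed from messages alone. Then the scheme is not unconditionally convergent on $[\mu,L]$, however small its stepsizes are.*
2. *(Direction.) If one scheme is unconditionally convergent on $[\mu,L]$ for every $\mu\in(0,L)$, then $\lambda>L$ and $\theta>0$.*
3. *(No acceleration.) For each scheme that is unconditionally convergent on $[\mu,L]$, there is a quadratic problem as in Definition 2 with the following property. For every sufficiently large $\delta$, some $\delta$-contractive compressor gives*
$$\limsup_{r\to\infty}\|w_r-w^\star\|^{1/r}\ge1-\frac{\mu}{\delta L}.$$

Both results are proved in Appendix B. Part 1 covers Fed-EF, EF21, EF21-SGDM, EControl and SCAFCOM. Theorem 3 also excludes SA-PEF for every constant $\alpha$. With local stepsize $\eta$, that method has $A_h=\rho s/(1-\rho s)$, where $\rho=1-\alpha(2-(1-\eta h)^T)$. Its $a_h$ therefore takes only the values $0$ and $1$.

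*Practical takeaway.* Under heavy compression, the best rate of an unconditionally convergent linear scheme corresponds to $\Theta((\delta L/\mu)\log(1/\varepsilon))$ rounds, and SB-EF attains it. Acceleration requires tuning to $\delta$ or leaving this class, for example through time-varying or norm-dependent coefficients.

## 5 Conclusion

A residual preview can make error feedback stable under every contractive compressor, with no error floor and no compression-dependent stepsize. Within linear schemes, a preview is necessary, and it must point backward unless the scheme relies on strong convexity. Our results are theoretical. We report no experiments, the constants are not optimized, and the method needs an upper bound on $L$. Adapting to $L$ and treating adaptive local optimizers remain open.

## References

- Berg Thomsen, Taylor, Dieuleveut (2026). A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594.
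- Condat, Maranjyan, Richtárik (2025). LoCoDL: Communication-efficient distributed learning with local training and compression. ICLR.
- Fatkhullin, Sokolov, Gorbunov, Li, Richtárik (2025). EF21 with bells & whistles. JMLR 26.
- Fatkhullin, Tyurin, Richtárik (2023). Momentum provably improves error feedback! NeurIPS.
- Gao, Islamov, Stich (2024). EControl: Fast distributed optimization with compression and error control. ICLR.
- He, Huang, Chen, Yin, Yuan (2023). Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv preprint.
- Huang, Chen, Yin, Yuan (2022). Lower bounds and nearly optimal algorithms in distributed learning with communication compression. NeurIPS.
- Huang, Li, Li (2024). Stochastic controlled averaging for federated learning with communication compression. ICLR.
- Karimireddy, Rebjock, Stich, Jaggi (2019). Error feedback fixes SignSGD and other gradient compression schemes. ICML.
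- Lasry, Lions (1986). A remark on regularization in Hilbert spaces. Israel J. Math.
- Latafat, Themelis, Patrinos (2022). Block-coordinate and incremental aggregated proximal gradient methods for nonsmooth nonconvex problems. Math. Program.
- Lessard, Recht, Packard (2016). Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim.
- Li, Li (2023). Analysis of error feedback in federated non-convex optimization with biased compression. ICML.
- Mairal (2015). Incremental majorization-minimization optimization with application to large-scale machine learning. SIAM J. Optim.
- Mishchenko, Iutzeler, Malick, Amini (2018). A delay-tolerant proximal-gradient algorithm for distributed learning. ICML.
- Redie, Arablouei, Werner (2026). SA-PEF: Step-ahead partial error feedback for efficient federated learning. arXiv:2601.20738.
- Richtárik, Sokolov, Fatkhullin (2021). EF21: A new, simpler, theoretically better, and practically faster error feedback. NeurIPS.
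- Sadiev et al. (2025). Improved convergence in parameter-agnostic error feedback through momentum. arXiv:2511.14501.
- Seide, Fu, Droppo, Li, Yu (2014). 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. Interspeech.
- Stich, Cordonnier, Jaggi (2018). Sparsified SGD with memory. NeurIPS.
- Sun, Shen, Tao (2023). Understanding how consistency works in federated learning via stage-wise relaxed initialization. NeurIPS.
- Xu, Huo, Huang (2021). Step-ahead error feedback for distributed training with compressed gradient. AAAI.
- Zhang, Choromanska, LeCun (2015). Deep learning with elastic averaging SGD. NeurIPS.

## A Proof of Convergence Results

A bar or $\operatorname{avg}_k$ denotes the mean over all $K$ clients. For any state, set $v=w-\bar z$. For each client, with its superscript suppressed, set

$$x=z-e,\qquad y=z+e,\qquad u=\tfrac12(y-w),\qquad q=\nabla f_k(y)-4Le .$$

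A local step with noise $\xi$ is $e\leftarrow e+\eta(q+\xi)$.

The subscript $(r,t)$ refers to the state after $t$ local steps of round $r$, so $u_{r,T}^{(k)}$ is the vector to be compressed. Let $V_r$ and $V_r^+$ be the energy (2) just before and just after the broadcast of round $r$. Let $v_r$ be the value of $v$ just after it.

Write $|X|_r=(\mathbb E_r\|X\|^2)^{1/2}$ and define

$$\Sigma_{k,r}=\sum_{t<T}|q_{r,t}^{(k)}|_r^2,\qquad
\mathcal E_{k,r}=\frac\eta3\Sigma_{k,r}+\frac{4L}{\delta_{k,r}}|u_{r,T}^{(k)}|_r^2,$$

$$\mathcal D_r=\frac{2L}{\delta_0}\|v_r\|^2+\operatorname{avg}_k p_{k,r}\mathcal E_{k,r}.$$

All second moments are finite by induction. The lemmas used below are stated and proved in Section A.3.

### A.1 Proof of Theorem 1

Lemma 1 gives $V\ge f(w)\ge f^\star$ and $V_0\le f^\star+\Delta$. Lemma 2 with $\sigma=0$ gives

$$\mathbb EV_{r+1}\le\mathbb EV_r^+\le\mathbb EV_r,\qquad\mathbb E\mathcal D_r\le\mathbb E[V_r-V_{r+1}].$$

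Hence $\mathbb Ef(w_r)\le f^\star+\Delta$ and $\sum_r\mathbb E\mathcal D_r\le\Delta$.

Consider a round with $\Lambda_r<\infty$, and put $G_k=\|q_{r,0}^{(k)}\|+10L\|u_{r,0}^{(k)}\|$. Since $\eta=1/(9L)$, we have $\|q_{r,0}^{(k)}\|^2\le27L\mathcal E_{k,r}$. Lemma 3 then yields

$$G_k\le(\sqrt{27}+10\sqrt7)\sqrt{L\delta_{k,r}\mathcal E_{k,r}}\le32\sqrt{L\delta_{k,r}\mathcal E_{k,r}} .$$

By Lemma 1 and Cauchy–Schwarz,

$$\|\nabla f(w_r)\|\le\operatorname{avg}_kG_k+4L\|v_r\|\le32\sqrt{L\Lambda_r\mathcal D_r}.$$

Squaring, dividing by $\Lambda_r$ and summing expectations proves (3).

Under the additional hypotheses, Lemma 1 gives

$$V_r^+-f^\star\le\frac{\|\nabla f(w_r)\|^2}{2\mu}+\frac{\operatorname{avg}_kG_k^2}{2L}\le\tau\mathcal D_r .$$

Therefore $\mathbb E[V_{r+1}-f^\star]\le\tau\,\mathbb E[V_r-V_{r+1}]$. So $\mathbb E[V_r-f^\star]$ contracts by the factor $\tau/(\tau+1)$ in each round. Since $\mathbb Ef(w_r)\le\mathbb EV_r$, the linear rate follows. ∎

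### A.2 Proof of Theorem 2

The energy bounds the gradient mismatch. A virtual iterate then recovers the averaging of the noise.

**Mismatch.** Put $\Gamma=\Delta/R+3p\eta^2LT\sigma^2$. Lemmas 1 and 2 give $\frac1R\sum_{r<R}\mathbb E\mathcal D_r\le\Gamma$. By Lemma 3 and Cauchy–Schwarz,

$$\varepsilon_r:=\|v_r\|+\operatorname{avg}_k\max_{t}|u_{r,t}^{(k)}|_r\le\sqrt{7\Lambda\mathcal D_r/L}+\eta\sqrt T\sigma .$$

Since $p\Lambda\ge1$,

$$\frac1R\sum_{r<R}L^2\,\mathbb E\varepsilon_r^2\le14\Lambda L\Gamma+2\eta^2L^2T\sigma^2\le15\Lambda L\Gamma.\tag{5}$$

**Virtual iterate.** Let $\bar x_r$ be the mean of the $x^{(k)}$ at the start of round $r$, so $\bar x_0=w_0$. Only local steps change it. With $\gamma=\eta pT$,

$$\bar x_{r+1}=\bar x_r-\gamma g_r,\qquad g_r=\frac1{mT}\sum_{k\in\mathcal M_r}\sum_{t<T}\big(q_{r,t}^{(k)}+\xi_{r,t}^{(k)}\big).$$

Uniform sampling gives $\mathbb E_rg_r=\frac1T\sum_{t<T}\mathbb E_r\bar q_{r,t}$. By Lemma 1,

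$$\|w_r-\bar x_r\|\le2\varepsilon_r,\qquad\|\nabla f(w_r)-\mathbb E_rg_r\|\le10L\varepsilon_r .$$

Hence $\|\nabla f(\bar x_r)-\mathbb E_rg_r\|\le12L\varepsilon_r$. Jensen's inequality and the orthogonality of the noise terms give

$$\mathbb E_r\|g_r\|^2\le\frac2T\operatorname{avg}_k\Sigma_{k,r}+\frac{2\sigma^2}{mT}\le\frac{6\mathcal D_r}{\gamma}+\frac{2\sigma^2}{mT}.$$

Now use smoothness, the bound $-\langle a,b\rangle\le-\frac12\|a\|^2+\frac12\|a-b\|^2$, and $\gamma/(mT)=\eta/K$:

$$\mathbb E_rf(\bar x_{r+1})\le f(\bar x_r)-\frac\gamma2\|\nabla f(\bar x_r)\|^2+72\gamma L^2\varepsilon_r^2+3\gamma L\mathcal D_r+\frac{\gamma\eta L\sigma^2}{K}.$$

**Telescoping.** Sum over $r$, and use (5) together with $\|\nabla f(w_r)\|^2\le2\|\nabla f(\bar x_r)\|^2+8L^2\varepsilon_r^2$. This gives

$$\frac1R\sum_{r<R}\mathbb E\|\nabla f(w_r)\|^2\le\frac{4\Delta}{\gamma R}+\frac{4\eta L\sigma^2}{K}+12L\Gamma+296\cdot15\,\Lambda L\Gamma .$$

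The last two terms total at most $4500\Lambda L\Gamma$. ∎

### A.3 Lemmas

Fix a client and write $\psi_x(y')=f_k(y')-L\|y'-x\|^2$, so that $F_k(x)=\max\psi_x$. The function $-\psi_x$ is $L$-strongly convex and $3L$-smooth. Since $y-x=2e$, we have $\nabla\psi_x(y)=q$.

**Lemma 1 (State inequalities).** *In every state,*

$$0\le V-f(w)\le\frac1{2L}\operatorname{avg}_k\big(\|q^{(k)}\|+10L\|u^{(k)}\|\big)^2,$$

$$\|\nabla f(w)-\bar q\|\le10L\operatorname{avg}_k\|u^{(k)}\|+4L\|v\|,\qquad w-\bar x=2\bar u+2v .$$

*In particular, $V_0\le f^\star+\Delta$.*

*Proof.* Since $u=z-\frac12(x+w)$, the parallelogram law turns (2) into

$$V=\operatorname{avg}_k\big[F_k(x^{(k)})+L\|w-x^{(k)}\|^2+4L\|u^{(k)}\|^2\big].\tag{6}$$

So $V-f(w)$ is the client mean of $\max\psi_x-\psi_x(w)+4L\|u\|^2$, which is nonnegative. Strong concavity and smoothness give

$$\max\psi_x-\psi_x(w)\le\frac{\|\nabla\psi_x(w)\|^2}{2L}\le\frac{(\|q\|+6L\|u\|)^2}{2L}.$$

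Adding $4L\|u\|^2$ gives the upper bound.

Next, $\bar e=2\bar u+v$ and $w-\bar x=v+\bar e$. The gradient bound follows from

$$\nabla f(w)-\bar q=\operatorname{avg}_k\big[\nabla f_k(w)-\nabla f_k(y^{(k)})\big]+4L\bar e$$

and $\|y-w\|=2\|u\|$. Initially $u=0$ and $q=\nabla f_k(w_0)$, which bounds $V_0$. ∎

**Lemma 2 (Dissipation).** *If $\eta\le1/(9L)$, then*

$$\mathbb E[V_r-V_r^+]\ge\frac{2L}{\delta_0}\mathbb E\|v_r\|^2,\qquad
\mathbb E_r[V_r^+-V_{r+1}]\ge\operatorname{avg}_kp_{k,r}\big(\mathcal E_{k,r}-3\eta^2LT\sigma^2\big).$$

*Proof.* **Broadcast.** As a function of $w$, (2) equals $2L\|w-\bar z\|^2$ plus a constant. Let $v'$ be the value of $v$ before the broadcast, so $v_r=v'-\mathcal C_0(v')$. The expected decrease is

$$2L\,\mathbb E\big[\|v'\|^2-\|v_r\|^2\big]\ge\frac{2L}{\delta_0}\mathbb E\|v'\|^2\ge\frac{2L}{\delta_0}\mathbb E\|v_r\|^2 .$$

For the rest of the round $w$ is fixed, and each client changes only its own summand in (2).

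**Local step.** This step fixes $z$ and replaces $x$ by $x-\eta(q+\xi)$. The affected part of the summand is $P(x)=F_k(x)+2L\|x-z\|^2$.

Let $\phi=L\|\cdot\|^2-f_k$. It is $L$-strongly convex, so its conjugate $\phi^*$ is $1/L$-smooth. Since $F_k(x)=\phi^*(2Lx)-L\|x\|^2$, the function $P$ is $6L$-smooth. With $y^\star=\arg\max\psi_x$,

$$\nabla P(x)=2L(y^\star-x)+4L(x-z)=2L(y^\star-y).$$

The last equality uses the step-back rule $y=2z-x$. Cocoercivity of $-\nabla\psi_x$ gives $\langle q,y^\star-y\rangle\ge\|q\|^2/(3L)$. The conditional expected change of $P$ is therefore at most

$$-\tfrac23\eta\|q\|^2+3L\eta^2(\|q\|^2+\sigma^2)\le-\tfrac\eta3\|q\|^2+3L\eta^2\sigma^2 .$$

**Message.** Sending $c$ fixes $x$ and replaces $u$ by $u-c$. By (6), the summand decreases by $4L(\|u\|^2-\|u-c\|^2)$. Under $\mathbb E_r$, this has mean at least $4L|u_{r,T}^{(k)}|_r^2/\delta_{k,r}$.

Add the $T$ local steps and the message. Participation is independent of these quantities, so it multiplies the expected decrease by $p_{k,r}$. ∎

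**Lemma 3 (Local drift for arbitrary $T$).** *If $\eta\le1/(9L)$ and $\delta_{k,r}<\infty$, then for $0\le t\le T$,*

$$|u_{r,t}^{(k)}|_r\le\sqrt{7\delta_{k,r}\mathcal E_{k,r}/L}+\eta\sqrt T\sigma .$$

*Proof.* Drop the indices $k$ and $r$, and let $n=\min\{T,\lfloor1/(\eta L)\rfloor\}$. We have $u_{t+1}-u_t=\frac\eta2(q_t+\xi_t)$. So any two indices $t,t'$ at distance at most $n$ satisfy

$$|u_t-u_{t'}|\le\tfrac\eta2\sqrt n\,(\sqrt\Sigma+\sigma)\le\tfrac12\big(\sqrt{\eta\Sigma/L}+\eta\sqrt T\sigma\big).\tag{7}$$

Suppose $n<T$, so that $n\ge1/(2\eta L)$. At least $n$ indices in $\{0,\dots,T-1\}$ lie within distance $n$ of $t$. One of them, $i$, has $|q_i|^2\le\Sigma/n\le2\eta L\Sigma$. Choose $j$ near $T$ in the same way.

Because $z$ is fixed and $q=\nabla f_k(y)-4L(y-z)$,

$$\|q_i-q_j\|\ge3L\|y_i-y_j\|=6L\|u_i-u_j\|.$$

Thus $|u_i-u_j|\le\frac{\sqrt2}3\sqrt{\eta\Sigma/L}$. Applying (7) twice gives

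$$|u_t|\le|u_T|+\tfrac32\sqrt{\eta\Sigma/L}+\eta\sqrt T\sigma .$$

If $n=T$, this inequality follows from (7) directly. By Cauchy–Schwarz, its first two terms sum to at most $\sqrt{(\delta+27)\mathcal E/(4L)}\le\sqrt{7\delta\mathcal E/L}$. ∎

## B Proof of the Converse

Fix a scheme that is unconditionally convergent on $[\mu,L]$. Neither $W$ nor any $N_h$ vanishes identically. Otherwise $w_r\equiv0$ on some problem with $w^\star\ne0$.

We identify $\mathbb C^n$ with $\mathbb R^{2n}$ for $n\le2$, and give the real and imaginary parts of a coordinate the same curvature. The scheme has real coefficients, so (4) holds for complex coordinates.

Given finitely many curvatures, call $s_0$ *regular* if $|s_0|<1$, none of the functions in (4) has a pole at $s_0$, and neither $W$ nor any $N_h$ vanishes there. All but finitely many points of the open disc are regular.

### B.1 Proof of Theorem 3

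**Lemma 4 (No growing mode).** *Fix curvatures $h_{kj}$ and a regular point $s_0$. For vectors $c^{(k)}\in\mathbb C^n$, define*

$$u_j^{(k)}=-A_{h_{kj}}(s_0)\,(c_j^{(k)}-\bar c_j)-B_{h_{kj}}(s_0)\,\bar c_j .$$

*Then $2\operatorname{Re}\langle c^{(k)},u^{(k)}\rangle>\|c^{(k)}\|^2$ cannot hold for all $k$.*

*Proof.* Suppose it does. The inequalities are strict, so a small perturbation ensures $\bar c\ne0$. They say that $\|u^{(k)}-c^{(k)}\|<\|u^{(k)}\|$. Hence

$$\mathcal C_k=I-\frac{(u^{(k)}-c^{(k)})(u^{(k)})^*}{\|u^{(k)}\|^2}$$

satisfies $\|I-\mathcal C_k\|<1$ and $\mathcal C_ku^{(k)}=c^{(k)}$. Run the scheme with these compressors.

Stack (4) as $\hat u=N\ell+G\hat c$, where $N$ is diagonal and $G(0)=0$. Let $\mathcal C=\operatorname{diag}(\mathcal C_k)$, and let $\Pi$ average over clients. Then $\hat w=X\ell$, where

$$X=W\,\Pi\,\mathcal C\,(I-G\mathcal C)^{-1}N .$$

Since $w_r$ converges for every $\ell$, the rational matrix $X$ has no pole in the open disc. We may therefore evaluate the identity $XN^{-1}(I-G\mathcal C)=W\Pi\mathcal C$ at $s_0$ and apply it to $u$. The left side gives $0$, because $u=G(s_0)\mathcal Cu$. The right side gives $W(s_0)\bar c\ne0$, a contradiction. ∎

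**Step 1: the poles at $s=1$ are at most simple.** Take $n=1$ and a common curvature $h$. Apply Lemma 4 first with the $c^{(k)}$ equal to the $K$-th roots of unity, and then with $c^{(k)}=1$. At all regular points we get

$$\operatorname{Re}A_h\ge-\tfrac12,\qquad\operatorname{Re}B_h\ge-\tfrac12 .$$

The real part of a rational function is unbounded below near a pole. So neither function has a pole in the open disc, and the bounds hold throughout it.

The function $\operatorname{Re}(1+2A_h)$ is thus nonnegative and harmonic, and it equals $1$ at the origin. Harnack's inequality gives $-\frac12\le A_h(s)\le s/(1-s)$ for $0\le s<1$. The same holds for $B_h$. Hence the limits $a_h,b_h$ exist and lie in $[0,1]$.

**Step 2: exactness fixes $b_h/a_h$.** Take $d=1$, curvatures $h_k$, and compressors $\mathcal C_k=\epsilon_k\in(0,1]$. Solving (4) gives

$$\hat w=\frac W\chi\operatorname{avg}_k\frac{N_{h_k}\ell_k}{\epsilon_k^{-1}+A_{h_k}},\qquad
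\chi:=\operatorname{avg}_k\frac{\epsilon_k^{-1}+B_{h_k}}{\epsilon_k^{-1}+A_{h_k}}.\tag{8}$$

By Abel's theorem, $(1-s)\hat w\to w^\star=-\bar\ell/\bar h$ as $s\uparrow1$. This holds for every $\ell$, so for each $k$,

$$\frac{(1-s)WN_{h_k}}{(\epsilon_k^{-1}+A_{h_k})\,\chi}\longrightarrow-\frac1{\bar h}.\tag{9}$$

Let all curvatures equal $h$. Take $\epsilon_1=1$ and $\epsilon_2=\frac12$, and divide (9) for $k=1$ by (9) for $k=2$. This gives $(2+A_h)/(1+A_h)\to1$. So $A_h$ has a pole at $1$, and $a_h>0$.

If instead all $\epsilon_k$ equal $\epsilon$, the denominator in (9) is $\epsilon^{-1}+B_h$. Comparing $\epsilon=1$ with $\epsilon=\frac12$ gives $b_h>0$ in the same way.

Now take all $\epsilon_k=1$ and arbitrary curvatures. Then $\chi\to\operatorname{avg}_j(b_{h_j}/a_{h_j})>0$, and (9) becomes

$$\lim_{s\uparrow1}\frac{(1-s)WN_{h_k}}{1+A_{h_k}}=-\frac1{\bar h}\operatorname{avg}_j\frac{b_{h_j}}{a_{h_j}}.\tag{10}$$

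The left side depends only on $h_k$, and the right side does not depend on $k$. Any two curvatures can occur together, so the left side is a negative constant, say $-1/\lambda$. Taking equal curvatures gives $b_h/a_h=h/\lambda$.

**Step 3: stability fixes $a_h-b_h$.** Put $\theta_h=a_h-b_h$, and suppose that $\theta_h>\theta_{h'}$ for some $h,h'$. Take $n=2$. Give client 1 the curvatures $(h,h')$ and the vector $c^{(1)}=(1,1)$. Give every other client the curvatures $(h',h)$ and the vector $c^{(k)}=(i,-i)$.

Let $s_0=1-\rho e^{i\varphi}$, and define $u^{(k)}$ as in Lemma 4. As $\rho\downarrow0$,

$$\rho\operatorname{Re}\langle c^{(k)},u^{(k)}\rangle\longrightarrow
\operatorname{Re}\Big[e^{-i\varphi}\sum_{j}\big(-a_{h_{kj}}|c_j^{(k)}|^2+\theta_{h_{kj}}(c_j^{(k)})^*\,\bar c_j\big)\Big].$$

At $\varphi=\pi/2$, the right side equals $\frac{K-1}K(\theta_h-\theta_{h'})$ for client 1 and $\frac1K(\theta_h-\theta_{h'})$ for the others. Both values are positive, and they remain so for some $\varphi$ slightly below $\pi/2$.

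For that $\varphi$ and small $\rho$, the point $s_0$ is regular. Moreover, $\operatorname{Re}\langle c^{(k)},u^{(k)}\rangle\to+\infty$ for every $k$. This contradicts Lemma 4, so $\theta_h$ is a constant $\theta$.

**Step 4: conclusion.** Steps 2 and 3 give $a_h(1-h/\lambda)=\theta$ on $[\mu,L]$. Since $a_h>0$ and $\mu<L$, we have $\theta\neq0$. It follows that $\lambda\notin[\mu,L]$, and we obtain the formulas for $a_h$ and $b_h$.

If $w_{r+1}=w_r-\bar c_r$, then $W=-s/(1-s)$. In that case (10) gives $(1-s)N_h\to a_h/\lambda=\theta/(\lambda-h)$. ∎

### B.2 Proof of Corollary 4

**Part 1.** Set $\ell=0$. By induction, the $j$-th gradient of a round is a polynomial in $h$ of degree at most $j$. Its coefficients are linear filters of the messages that do not depend on $h$. The vector $u^{(k)}$ is an $h$-independent filter of these gradients and the messages.

So $A_h(s)$ is a polynomial in $h$ of bounded degree. If the scheme were unconditionally convergent, the pointwise limit $a_h$ would be a polynomial too. But $\theta\lambda/(\lambda-h)$ is not.

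**Part 2.** The number $\lambda=La_L/b_L>0$ does not depend on $\mu$, and it avoids every interval $[\mu,L]$. Hence $\lambda>L$. Then $a_h>0$ gives $\theta>0$.

**Part 3.** Take $d=1$, $\ell_1=1$ and all other $\ell_k=0$. Use $\mathcal C_k=\epsilon\in(0,1]$ with $(1-\epsilon)^2=1-1/\delta$, so that $\epsilon\le1/\delta$. Substitute $s=1+\epsilon\nu$ in (8), with $\nu>0$. As $\epsilon\to0$,

$$\chi(1+\epsilon\nu)\longrightarrow\chi_0(\nu):=\operatorname{avg}_k\frac{\nu-b_{h_k}}{\nu-a_{h_k}}=1+\theta\operatorname{avg}_k\frac1{\nu-a_{h_k}},$$

locally uniformly away from the points $a_{h_k}$. We choose curvatures so that $\chi_0$ has a simple zero in $(0,\mu/L)$.

- If $\lambda>L$, take all $h_k=\mu$. The zero is $b_\mu=a_\mu\mu/\lambda<\mu/L$.
- If $\lambda<\mu$, then $a_h=b_h\lambda/h\le\lambda/h$. Take $h_1=L$ and all other $h_k=h'$, where $h'\in[\mu,L)$ satisfies $\lambda/h'<\mu/L$. The poles $a_L$ and $a_{h'}$ are distinct and lie in $(0,\mu/L)$. Between them, $\chi_0$ has nonzero derivative and takes every real value.

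For small $\epsilon$, the real function $\chi(1+\epsilon\nu)$ therefore has a nearby zero $\nu_\epsilon\in(0,\mu/L)$. The functions $W$ and $N_{h_1}$ have no zeros or poles in a punctured neighborhood of $1$, and $A_{h_1}$ is finite there. Hence $\hat w$ has a pole at $1+\epsilon\nu_\epsilon$.

The series $\sum_r(w_r-w^\star)s^r$ thus has radius of convergence at most $1+\mu/(\delta L)$. The Cauchy–Hadamard formula gives the claim. ∎
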